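# Exact Asymptotic Limits of Edge Ranking and Orientation in Sparse Random Gaussian Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for learning Bayesian networks are routinely compared on linear Gaussian models over sparse Erdős–Rényi DAGs. We determine how well any procedure can do on this benchmark. We assume constant mean degree, independent random coefficients with a bounded density, independent noise variances with a positive continuous density, and $n\sim\alpha\log p$ samples of $p\to\infty$ variables.

Each edge has an explicit evidence value $J$, computed from the family of its child. At false positive rate $p^{-a+o(1)}$, where $0<a\le1$, every procedure finds only $o(p)$ edges with $J\le a$, even if it is given the causal order. A single polynomial-time ranking finds all but an arbitrarily small fraction of the other edges without the order. The edges with $J>1$ form a subgraph $H$ that determines the optimal Hamming error for the skeleton. The edges of the true equivalence class graph (CPDAG) that can be reported with $o(p)$ mistakes are, up to $o(p)$ edges, exactly the arrows of the CPDAG of $H$. Finally, rules that delete a pair whenever an exhaustive search finds a separating set are strictly suboptimal, whichever scale-invariant test they use.

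**Keywords:** Bayesian networks, random DAGs, skeleton, ROC curve, CPDAG, small samples

## 1. Introduction

When a Bayesian network (BN) has many variables and few samples, some of its edges will be missed. A learning algorithm is then judged by the fraction it finds. The usual experiment draws a sparse random directed acyclic graph (DAG), gives it random linear Gaussian parameters, and plots true positives against false positives (Kalisch and Bühlmann, 2007). Such plots compare algorithms with one another. They do not show how much room for improvement is left.

Mahdi and Mezey (2013) studied this regime and identified three difficulties of constraint-based learning. Evidence from the two ends of an edge is not combined, true edges at well-connected nodes are lost to multiple testing, and testing errors produce conflicting orientations. Their light mutual min (LMM) algorithm ranks edges by a joint dependence criterion and improved on earlier methods in simulations. Its guarantee concerns a fixed network and an unlimited number of samples.

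Their work raises three questions. What is the best way to rank candidate edges from a small sample? Which edges are lost by every method? Which orientations can be trusted when a constant fraction of the skeleton is missing? We answer these questions for their simulation model in the large network limit.

## 2. Contribution

All results are for the random networks of Definition 1, with $n/\log p\to\alpha\in(0,\infty)$.

First, we give a formula for the optimal true positive rate at every false positive rate $p^{-a+o(1)}$ with $0<a\le1$, and for the optimal Hamming error of the skeleton. A ranking computed from $O(p^{k+1})$ regressions comes within $c^k/k!$ of this ROC curve, where $c$ is the mean degree. The ranking uses neither the causal order nor the parameter distributions, while the upper bound holds for procedures that know both. We assume no faithfulness margin, minimum coefficient or bound on the variances.

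Second, we identify the orientations that can be reported with a vanishing error rate. They are obtained by deleting the undiscoverable edges and forming the equivalence class of what remains. In particular, only $o(p)$ edges can be reported as undirected at a vanishing error rate.

Third, we show that an exhaustive search for separating sets has a limiting ROC curve no better than that of marginal correlation, which is strictly below the optimum.

Section 3 gives definitions and Section 4 reviews earlier work. Section 5 states the limits, Section 6 presents the method, and Section 7 compares the two. All proofs are in the Appendix.

## 3. Definitions and Preliminaries

We use the standard notions of skeleton, v-structure, d-separation and completed partially directed acyclic graph (CPDAG). A directed edge of a CPDAG is called an *arrow*. Every node counts as its own ancestor. Logarithms are natural, and $I$ denotes mutual information.

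**Definition 1 (Random Network)** *The DAG $G$ has nodes $1,\dots,p$, and*
$$X_y=\sum_{x\in pa(y)}\beta_{xy}X_x+\varepsilon_y,\qquad \varepsilon_y\sim N(0,\sigma_y^2),$$
*with independent noise terms. The model $M=(G,\beta,\sigma^2)$ is drawn by independent choices as follows.*

- *A1: For $x<y$, the edge $x\to y$ is present with probability $c/p$, where $c>0$ is fixed.*
- *A2: Each coefficient has a fixed bounded density $\psi$.*
- *A3: Each noise variance has a fixed density $\varphi$ that is continuous and positive on $(0,\infty)$.*

*The data $X$ are $n$ independent samples from $M$, where $n/\log p\to\alpha\in(0,\infty)$.*

Mahdi and Mezey (2013, Section 7.1) take $\psi$ uniform on $[-1,-0.1]\cup[0.1,1]$ and $\varphi$ inverse gamma.

**Definition 2 (Procedure, TPR and FPR)** *A procedure is a sequence of possibly randomized maps, one for each $p$, from the data to a set of reported pairs. Unless stated otherwise, it may use $c$, $\psi$, $\varphi$ and the order of the nodes. Its true positive rate (TPR) is the expected number of reported edges divided by $cp/2$. Its false positive rate (FPR) is the expected number of reported non-edges divided by $\binom p2$. Expectations are over both the model and the data.*

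**Definition 3 (Evidence)** *Define $v_y=\sigma_y^2+\sum_{x\in pa(y)}\beta_{xy}^2v_x$ recursively. For $S\subseteq pa(y)$, put*
$$w(S)=\sum_{x\in S}\beta_{xy}^2v_x,\qquad f_y(S)=\frac12\log\frac{v_y}{v_y-w(S)},\qquad g_y(S)=\alpha f_y(S)-|S|.$$
*The evidence and the marginal evidence of the edge $x\to y$ are*
$$J=1+\max_{S\ni x}g_y(S)-\max_{S\not\ni x}g_y(S),\qquad J_0=\alpha f_y(\{x\}).\tag{1}$$
*The edge is visible if $J>1$. The visible edges form the DAG $H$.*

Almost surely $g_y$ has a unique maximizer $S_y^*$, which is then the set of visible parents of $y$. We call $y$ *regular* if its ancestors induce a tree. In expectation, all but $o(p)$ nodes are regular. For a regular node, $v_y$ is its variance, its parents are independent, and $f_y(S)=I(X_y;X_S)$. Thus $g_y$ credits a set of parents with the information it carries in $n$ samples and charges $\log p$ for locating each member, all in units of $\log p$.

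**Definition 4 (Ancestor Tree and Limiting Curves)** *Place a root uniformly in $[0,1]$. Recursively give a node at position $u$ a Poisson$(cu)$ number of parents, placed independently and uniformly in $[0,u]$. Draw parameters from $\psi$ and $\varphi$. This tree has expected size at most $e^c$, and Definition 3 applies to it. Put*
$$R(a)=\frac2c\,E\,\#\{\text{edges into the root with }J>a\}.$$
*Define $R_0(a)$ in the same way from $J_0$. Define $R_\to$ as $R(1)$, but count the edges only when some ancestor of the root in the visible subgraph has at least two visible parents.*

These numbers depend only on $\alpha$, $c$, $\psi$ and $\varphi$.

## 4. Existing Algorithms and Bounds

The SGS and PC algorithms (Spirtes et al., 2001) and MaxMin (Tsamardinos et al., 2006) delete an edge when some conditioning set makes its ends appear independent. LMM multiplies the minimal dependence found at each end. Kalisch and Bühlmann (2007) prove that PC is consistent in high dimensions under a faithfulness margin. Gao et al. (2022) and Daskalakis et al. (2025) bound the worst-case sample size for exact recovery with equal noise variances. None of these results gives the fraction of a network that can be recovered when exact recovery is impossible.

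Koivisto (2006) computes posterior ROC curves numerically for small networks. Lungu et al. (2025) study optimal Bayesian edge detection for a fixed number of variables. Robins et al. (2003) show that faithfulness alone does not give uniformly consistent causal inference.

The closest earlier result is that of Jin et al. (2011). They treat one sparse regression with an independent Gaussian design as a multiple access channel, and find the sharp threshold for recovering its whole support. In our notation their condition is $S_y^*=pa(y)$. Partial recovery in regression is studied by Scarlett and Cevher (2017) and Reeves et al. (2019). Wang and Hu (2026) obtain related thresholds for matching several shuffled databases.

We borrow three further ideas. The set $S_y^*$ corresponds to the maximum decodable set of users of Motahari and Khandani (2011). Lemma 14 adapts the soft covering method of channel resolvability (Han and Verdú, 1993; Steinberg, 1998). The charge of $\log p$ per variable is that of the extended BIC (Chen and Chen, 2008).

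A network differs from one regression in several ways. The candidate parents are dependent, the order is unknown, indirect dependence must be removed although some neighbors cannot be found, and orientations depend on edges that cannot be seen.

## 5. Limits when Learning from Small Sample Data

Every theorem below assumes Definition 1.

### 5.1 Edges that No Ranking Can Find

**Theorem 5** *Let $0<a\le1$. A procedure with $\mathrm{FPR}\le p^{-a+o(1)}$ reports, in expectation, $o(p)$ edges with $J\le a$. Hence $\mathrm{TPR}\le R(a)+o(1)$.*

### 5.2 The Loss from Searching for Separating Sets

**Definition 6 (Separation Rule)** *A test takes two data columns and a list of at most $n$ further columns, and accepts or rejects. It does not see node labels, is symmetric in the first two columns, and is unchanged when either of them is multiplied by a positive constant. It may depend on $p$ in any way. The separation rule of the test reports $xy$ if and only if no list $Z$ of other nodes makes the test accept $(X_x,X_y,X_Z)$.*

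This includes the skeleton phase of SGS with partial correlation tests, at any significance levels and any feasible maximum order.

**Theorem 7** *Let $0<a\le1$. A separation rule with $\mathrm{FPR}\le p^{-a+o(1)}$ has $\mathrm{TPR}\le R_0(a)+o(1)$. Moreover, $R_0(a)<R(a)$.*

### 5.3 Orientations that Cannot Be Trusted

Now let a procedure report marked edges, of the form $x\to y$ or $x-y$.

**Theorem 8** *In each of the following two cases, the expected number of reports that are not arrows of $\mathrm{CPDAG}(H)$ is $o(p)$.*

1. *In expectation, only $o(p)$ reports fail to be edges of $\mathrm{CPDAG}(G)$ with the reported mark.*
2. *The density $\psi$ is also continuous and positive on $\mathbb R$, the procedure receives the columns in a uniformly random order, it reports only directed edges, and in expectation only $o(p)$ of them fail to be directed edges of $G$.*

The second case concerns the true causal directions. Variances in simulated networks carry information about the order (Reisach et al., 2021). Under the stated assumptions, that information supports only $o(p)$ additional directions at a vanishing error rate.

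## 6. Methods: Penalized Max-Min Algorithm

### 6.1 A Joint Criterion for Ranking Edges

Let $\mathrm{RSS}_y(S)$ be the residual sum of squares when $X_y$ is regressed on $X_S$ through the origin. For $y\notin S$, put
$$\hat g_y(S)=\frac{n}{2\log p}\log\frac{\mathrm{RSS}_y(\emptyset)}{\mathrm{RSS}_y(S)}-|S|,$$
$$\hat J_k(x\to y)=1+\max_{S\ni x,\ |S|\le k}\ \min_{S'\subseteq S\setminus\{x\}}\big[\hat g_y(S)-\hat g_y(S')\big].\tag{2}$$
We rank the pair $xy$ by $\hat J_k(xy)=\max\{\hat J_k(x\to y),\hat J_k(y\to x)\}$.

The maximum in (2) looks for companions that bring out the dependence of $y$ on $x$. The minimum checks whether $x$, together with any of these companions, can be dropped cheaply. The criterion is unaffected by rescaling or reordering the columns.

**Theorem 9** *Fix $k\ge1$ and $0<a\le1$. Reporting the pairs with $\hat J_k\ge a$ gives*
$$\mathrm{FPR}\le p^{-a+o(1)},\qquad \mathrm{TPR}\ge R(a)-\frac{c^k}{k!}-o(1).$$

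### 6.2 Recovering the Skeleton and Orienting Edges

The top of the ranking also contains indirectly dependent pairs, which the following algorithm removes. A sample partial correlation is called *small* if its absolute value is at most $n^{-1/3}$.

**Algorithm 1** (parameters $k,\delta,m,\ell$)

1. List the pairs with $\hat J_k\ge1+\delta$. Let $L(x)$ be the set of listed partners of $x$.
2. Keep a listed pair $xy$ unless $\hat\rho_{xy}$ is small, or $\hat\rho_{xy|u}$ is small for some third node $u\in L(x)\cup L(y)$.
3. Mark a path $u-x-u'$ as a collider if $\hat\rho_{uu'}$ is small.
4. Delete all edges at nodes of degree greater than $m$. Output the remaining skeleton.
5. Output the arrow $y_{h-1}\to y_h$ for every path $y_0,\dots,y_h$ with $1\le h\le\ell$ such that $y_0-y_1$ belongs to a marked collider at $y_1$ and no three consecutive nodes of the path are marked.

**Theorem 10** *For every $\epsilon>0$ there are $k,\delta,m,\ell$, independent of $p$, with the following property for large $p$. In expectation, the output skeleton differs from that of $H$ in at most $\epsilon p$ edges, and the output arrows differ from those of $\mathrm{CPDAG}(H)$ in at most $\epsilon p$ arrows.*

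### 6.3 Complexity Analysis

For fixed parameters, Step 1 takes $O(p^{k+1})$ regressions with at most $k$ predictors each. Steps 2 and 3 take $O(p^3)$ tests of order at most one. Step 5 examines $O(p)$ paths. The time is therefore polynomial for each fixed accuracy, with an exponent that grows as the accuracy improves.

## 7. Comparison

**Corollary 11** *For the random networks of Definition 1:*

1. *For $0<a\le1$, the supremum of the limiting TPR over procedures with $\mathrm{FPR}\le p^{-a+o(1)}$ is $R(a)$.*
2. *The smallest expected Hamming error for the skeleton is $(1-R(1)+o(1))\,cp/2$.*
3. *The largest limiting fraction of $\mathrm{CPDAG}(G)$ that can be reported correctly with $o(p)$ expected mistakes is $R_\to$.*

*All three values are the same whether or not the causal order is supplied.*

Formula (1) also bears on the difficulties raised by Mahdi and Mezey (2013).

**Combining the two sides.** Only the family of the child enters $J$. Since we do not know which end is the child, the ranking takes the larger of two one-sided scores. Conditioning is used to reveal dependence as well as to explain it away.

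**High degree.** The number of children of either end does not enter $J$. Additional parents do matter. Suppose that $y$ has $d\ge2$ parents, each contributing $\gamma\sigma_y^2$ to its variance. Then $g_y$ is convex in $|S|$, so all $d$ edges become visible together, when
$$\alpha>\frac{2d}{\log(1+d\gamma)}.$$
In contrast, $J_0>1$ requires $\alpha>2(d-1)$ for every $\gamma$. The ratio of these sample sizes is unbounded as $\gamma$ grows.

**Propagated errors.** Deleting the invisible edges creates almost no false arrows, since all but $o(p)$ arrows of $\mathrm{CPDAG}(H)$ are arrows of $\mathrm{CPDAG}(G)$ in expectation. The unavoidable cost is that a fraction $R(1)-R_\to$ of the edges is found but must be left without a mark.

PC, MaxMin and LMM choose their conditioning sets adaptively, so Theorem 7 does not cover them. Each of them does require an edge to pass a marginal threshold. When that threshold is at least as strict as $\hat J_1\ge a$, their TPR is at most $R_0(a)+o(1)$, because $\hat J_1-J_0\to0$ in probability for a typical edge.

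## 8. Conclusion

On sparse random Gaussian networks with $n\sim\alpha\log p$, the evidence (1) determines the optimal ROC curve at polynomially small false positive rates, the optimal skeleton error, and the orientations that can be reported reliably. A penalized max-min criterion approaches all three limits.

The results are first-order limits without convergence rates, and they do not rule out gains at moderate $p$ such as those reported for LMM. We have not determined the optimal CPDAG error when a constant fraction of wrong marks is tolerated. Networks with hubs of polynomial degree are also outside the model.

## Appendix A. Local Structure of the Random Network

Two nodes are *relatives* if they have a common ancestor. Given $M$, two sets of variables are independent if no member of one is a relative of a member of the other. Let $N_j(x)$ be the set reached from $x$ by at most $j$ steps between relatives. Balls and distances refer to the skeleton.

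**Lemma 12**

*(a) For fixed $r$, the ball of radius $r$ about a node induces a tree with probability $1-o(1)$, and its size has bounded second moment. If a random set $F$ of nodes has $E|F|\le\epsilon p$, then the expected numbers of nodes within distance $r$ of $F$, and of edges meeting $F$, are at most $C_r\sqrt\epsilon\,p$.*

*(b) The expected number of directed paths with $\ell$ edges is at most $pc^\ell/\ell!$. There is $\Delta=p^{o(1)}$ such that, with probability $1-O(p^{-3})$, no node has more than $\Delta$ relatives.*

*(c) For fixed $j$ and a uniform node $x$, the set of ancestors of $N_j(x)$ has size $O_P(1)$ and induces a tree with probability $1-o(1)$.*

*(d) The ancestor graph of a uniform node, with its parameters and without labels, converges in total variation to the ancestor tree. In both, $g_y(S)-g_y(S')$ has no atoms when $S\ne S'$.*

**Proof** (a) The skeleton is $G(p,c/p)$, whose balls of fixed radius are trees with probability $1-o(1)$. Ball sizes are dominated by a branching process with Binomial$(p,c/p)$ offspring. By Minkowski's inequality, the size of a ball of radius $r$ has $L^q$ norm at most $(r+1)C_q^r$ for every $r$. The statement about $F$ follows from Cauchy–Schwarz.

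(b) The expected number of paths is $\binom p{\ell+1}(c/p)^\ell$. It is $O(p^{-3})$ for $\ell=\lceil5\log p/\log\log p\rceil$. In the absence of such a path, relatives are within distance $2\ell=o(\log p)$. For each fixed $q$, the moment bound in (a) shows that some ball of this radius has more than $p^{5/q}$ nodes with probability at most $p^{-4+o(1)}$. Let $q$ grow slowly.

(c) Consider a directed path with $\ell$ edges that comes within distance $r$ of $x$. Join $x$ to it by a shortest path, which has $h\le r$ edges and ends at node $i\in\{0,\dots,\ell\}$ of the directed path. The expected number of such configurations is at most
$$\sum_{h\le r}c^h\sum_i\frac{c^\ell}{i!(\ell-i)!}\le(r+1)(1+c)^r\frac{(2c)^\ell}{\ell!}.$$
For $r=(2j+1)\ell$ this tends to zero as $\ell\to\infty$. If there is no such configuration, the ancestors of $N_j(x)$ lie in the ball of radius $r$. Apply (a).

(d) Explore parents breadth first, and place node $y$ at position $y/p$. The parents of a node at position $u$ converge to a Poisson process of rate $c$ on $[0,u]$. A bounded number of steps meets no node twice, with probability $1-o(1)$. The limiting tree is finite and there are countably many shapes, so the shape converges in total variation. Given the shape, the parameters have the same law.

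For $S\ne S'$, A2 gives $w(S)\ne w(S')$ almost surely. Then $g_y(S)-g_y(S')$ is strictly monotone in $\sigma_y^2$, which has a density and is independent of the other parameters. ■

By (a) and (d), expected counts of edges with a given property of the child's ancestor graph can be computed on the ancestor tree, with error $o(p)$. We use this without further comment. Neither $J$ nor $J_0$ has atoms.

**Lemma 13** *Suppose the ancestors of $y$ in a DAG induce a tree. An edge $x\to y$ is an arrow of the CPDAG if and only if some ancestor of $y$ has at least two parents.*

**Proof** If such an ancestor exists, take the one nearest to $y$. Its incoming edges lie in v-structures, and the first rule of Meek (1995) orients the path from it to $y$. Otherwise the ancestors form a directed path with no other incoming edges. Reversing this path preserves acyclicity, the skeleton and the v-structures. ■

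## Appendix B. Proof of the Limits

### B.1 Invisible Parents

Let $z$ be a uniform node, and list its parents in random order as $t_1,\dots,t_d$. Put $b_j=\beta_{t_jz}\sqrt{v_{t_j}}$. Regarded as a function on subsets of $\{1,\dots,d\}$, $g=g_z$ is determined by $b$ and $\sigma_z^2$. Let $S^*$ be its maximizer, let $T$ be the complement, and put $s=|T|$.

Let $\mathcal I$ consist of $z$, the structural equations of all other nodes, $d$, $b$, $\sigma_z^2$ and $(t_j)_{j\in S^*}$. Given $\mathcal I$, the only unknown part of the model is $t=(t_j)_{j\in T}$.

The *pruned model* $M^z$ is obtained by deleting the invisible edges into $z$ and replacing $\sigma_z^2$ with $u=\sigma_z^2+\sum_{j\in T}b_j^2$. It is determined by $\mathcal I$. Pruning preserves every $v_y$ and the graph $H$. Let $Q$ be the law of the data under $M^z$.

**Lemma 14** *(a) The expected total variation distance between $Q$ and the law of $X$ given $\mathcal I$ tends to zero.*

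*(b) Let $0<a\le1$, and let $L$ be a set of nodes computed from $z$ and the data, with $E|L|\le p^{1-a+o(1)}$. The probability that $L$ contains a parent $x$ of $z$ with $J(x\to z)\le a$ tends to zero.*

**Proof** Fix $\epsilon>0$. By Lemma 12 there are $k$ and $\eta>0$ such that the following hold with probability at least $1-\epsilon-o(1)$:

- $d\le k$, and no edge into $z$ has $J\in(a-5\eta,a]$;
- $g(S^*\cup A)-g(S^*)\le-4\eta$ for every nonempty $A\subseteq T$;
- among the nodes before $z$, each has at most $\Delta$ relatives.

These conditions are determined by $\mathcal I$, and it suffices to work under them.

*Step 1: the law of $t$.* Let $\mu$ be the law of $t$ given $\mathcal I$. Call a tuple *admissible* if its entries are regular, no two of them are relatives, and its $\mu$-probability is at most $p^{-s+\eta}$. We claim that the true tuple is admissible with probability $1-o(1)$.

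The first two requirements hold if $z$ is regular. For the third, put $\psi_x(b)=\psi(b/\sqrt{v_x})/\sqrt{v_x}$. Given $z$, $d$ and the other equations, the parents form a uniform tuple of distinct earlier nodes. For any fixed index set $T$, Bayes' rule gives the probability of $t_T$, given $b$ and the other parents, as
$$\frac{\prod_{j\in T}\psi_{t_j}(b_j)}{N\,\bar\psi(b_T)}.$$
Here $N$ is the number of possible tuples, and $\bar\psi$ is the density of $b_T$ given the other parents. The numerator is $O_P(1)$ by A2 and Lemma 12(d), and $p^s/N=O_P(1)$. Also $1/\bar\psi(b_T)=O_P(1)$, because $b=O_P(1)$ and
$$P\big(\bar\psi(b_T)\le\theta,\ \|b_T\|_\infty\le K\big)\le\theta(2K)^s.$$
The actual $T$ is one of at most $2^k$ sets and is a function of $b$ and the independent variable $\sigma_z^2$. Hence $\mu(t)=O_P(p^{-s})$, which proves the claim. We may therefore also assume that the admissible tuples have $\mu$-mass $1-o(1)$.

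*Step 2: likelihood ratios.* Put $\xi_x=X_x/\sqrt{v_x}$ and $Y=X_z-\sum_{j\in S^*}b_j\xi_{t_j}$. Under $Q$, the variable $Y$ is $N(0,u)$ and independent of all earlier nodes. Let $\phi_v$ be the $N(0,v)$ density. For $A\subseteq T$, put $w(A)=\sum_{j\in A}b_j^2$ and
$$\Lambda_A(t)=\prod_{\text{samples}}\frac{\phi_{u-w(A)}\big(Y-\sum_{j\in A}b_j\xi_{t_j}\big)}{\phi_u(Y)},\qquad D_A=\frac12\log\frac u{u-w(A)}.$$
Note that $\alpha D_A-|A|=g(S^*\cup A)-g(S^*)$.

Let $P_t$ be the law of the data given $\mathcal I$ and $t$. It differs from $Q$ only in the equation for $z$, so $dP_t/dQ=\Lambda_T(t)$. For admissible $t$, under $P_t$ the variable $\log\Lambda_A(t)$ has mean $nD_A$ and variance at most $2n$. Let $\Lambda'(t)$ equal $\Lambda_T(t)$ if $\Lambda_A(t)\le p^{\alpha D_A+\eta}$ for all $A$, and zero otherwise. Chebyshev's inequality gives $E_Q\Lambda'(t)=1-o(1)$, uniformly over admissible $t$.

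*Step 3: second moments.* For admissible $t$ and $t'$, let $A$ be the set of $j$ such that $t'_j$ is a relative of some entry of $t$. Under $Q$, the columns $\xi_{t'_j}$ with $j\notin A$ are independent standard normal. They are jointly independent of $Y$, of the columns of $t$, and of the other columns of $t'$. Integrating them out turns $\Lambda_T(t')$ into $\Lambda_A(t')$. Keeping only the truncation of $t'$ at $A$, we obtain
$$E_Q[\Lambda'(t)\Lambda'(t')]\le\begin{cases}1,&A=\emptyset,\\ p^{\alpha D_A+\eta},&A\ne\emptyset.\end{cases}$$
For fixed $t$ and $A$, the admissible $t'$ have mass at most $(k\Delta)^{|A|}p^{s-|A|}p^{-s+\eta}$. So for large $p$, the pairs with a given nonempty $A$ satisfy
$$\sum\mu(t)\mu(t')\,E_Q[\Lambda'(t)\Lambda'(t')]\le p^{\,g(S^*\cup A)-g(S^*)+3\eta}.\tag{3}$$

*Part (a).* Let $W=\sum\mu(t)\Lambda'(t)$, summed over admissible $t$. Then $E_QW=1-o(1)$, and (3) gives $E_QW^2\le1+2^kp^{-\eta}$. Thus $W\to1$ in $L^2(Q)$. The density of $\sum_t\mu(t)P_t$ with respect to $Q$ is at least $W$. The total variation distance is therefore at most $E_Q(1-W)_+=o(1)$.

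*Part (b).* Replace $L$ by the empty set when $|L|>p^{1-a+\eta}$, which has probability $o(1)$. Consider an index $j$ with evidence $J\le a-5\eta$, so that $j\in T$. Let $W_x$ be the part of $W$ with $t_j=x$.

If $t_j=t'_j$, then $j\in A$, and (1) gives $g(S^*\cup A)-g(S^*)\le J-1$. By (3), $E_Q\sum_xW_x^2\le2^kp^{J-1+3\eta}$. Cauchy–Schwarz now gives
$$P(t_j\in L\mid\mathcal I)\le o(1)+E_Q\sum_{x\in L}W_x\le o(1)+\big(2^kp^{J-a+4\eta}\big)^{1/2}=o(1).$$
Sum over $j$, and let $\epsilon\to0$. ■

**Proof of Theorem 5** The expected number of reported pairs is at most $p^{2-a+o(1)}$. Apply Lemma 14(b) to the reported partners of $z$. In expectation, $o(p)$ nodes have a reported incoming edge with $J\le a$. By Lemma 12(a), there are $o(p)$ such edges. ■

### B.2 Separation Rules

**Proof of Theorem 7** With probability $1-o(1)$, the model has at least $e^{-c}p/2$ isolated nodes and at most $\Delta$ relatives per node. Fix such a model, and fix $\eta>0$.

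For each multiple $\rho$ of $1/n$ in $(-1,1)$, draw a fresh pair of columns with unit variances and correlation $\rho$, independently of $X$. Let $\pi(\rho)$ be the probability that no list of columns of $X$ makes the test accept this pair. When such a list exists, let $Z_\rho$ be the first one in a fixed ordering.

Any two isolated nodes are reported with probability at least $\pi(0)$. The FPR bound and Markov's inequality therefore give $\pi(0)\le p^{-a+\eta}$, except on a set of models of probability $o(1)$.

Put $I(\rho)=-\frac12\log(1-\rho^2)$. Under correlation $\rho$, the log likelihood ratio against correlation zero has mean $nI(\rho)$ and variance at most $2n$. So, uniformly over $\alpha I(\rho)\le a-3\eta$,
$$\pi(\rho)\le o(1)+p^{a-2\eta}\pi(0)=o(1).$$

Take an edge $x\to y$ with $y$ regular and $J_0\le a-3\eta$, and round its correlation toward zero to a grid value $\rho$. The correlation is bounded away from $\pm1$, so rounding changes the law of the two standardized columns by $O(n^{-1/2})$ in total variation.

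If the edge is reported, then no list avoiding the relatives of $x$ and $y$ makes the test accept. The columns available to such lists are independent of $(X_x,X_y)$, so we may substitute the fresh pair. Hence
$$P(xy\text{ is reported})\le o(1)+\pi(\rho)+P(Z_\rho\text{ contains a relative of }x\text{ or }y).$$
There are fewer than $2n$ grid values, and each $Z_\rho$ has at most $n$ nodes. The last term therefore sums over all edges to at most $2n^2\Delta^2=o(p)$. Letting $\eta\to0$ gives the bound on the TPR.

For strictness, note that $f_y(S\cup\{x\})-f_y(S)\ge f_y(\{x\})$ for $x\notin S$, so $J\ge J_0$. Now let the root have two parents $x$ and $x'$, both without parents. Choose
$$\frac\alpha2\log\Big(1+\frac{w(\{x\})}{\sigma_y^2}\Big)>a,$$
and let $w(\{x'\})$ be large. Then the edge from $x$ has $J_0<a$. Also $g_y(\{x'\})>0$, so $J\ge1+g_y(\{x,x'\})-g_y(\{x'\})>a$. By A3, such configurations have positive probability. ■

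### B.3 Orientation

Let $B_1$ be the event that $z$ has exactly one parent and it is visible. Let $B_2$ be the event that $z$ has exactly two parents and exactly one is visible. Any randomness used by a procedure, including a shuffle of the columns, is treated as part of $X$.

**Lemma 15** *Let $\mathcal E$ be a measurable set of triples (model, node, data), depending on $p$, and let $X$ be drawn from $M$.*

*(a) If $P((M,z,X)\in\mathcal E)\to0$, then $P((M^z,z,X)\in\mathcal E)\to0$.*

*(b) If $P((M^z,z,X)\in\mathcal E,\ B_2)\to0$, then $P((M,z,X)\in\mathcal E,\ B_1)\to0$.*

**Proof** Let $q(M)$ be the probability that $(M,z,X)\in\mathcal E$ given $M$ and $z$. By Lemma 14(a), for every event $B$ determined by $\mathcal I$,
$$P((M^z,z,X)\in\mathcal E,\ B)=E[q(M^z);B]+o(1).$$
Write $M+w$ for $M$ with $\sigma_z^2$ increased by $w$. Adding one parent to $z$ multiplies the probability of a graph by $\kappa=c/(p-c)$. For a set $T$ of nodes before $z$, put $w_T=\sum_{x\in T}\beta_x'^2v_x$, where the $\beta'_x$ are fresh coefficients. This variable is independent of $\sigma_z^2$.

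(a) Sum over the possible sets $T$ of deleted parents, and regard each model as a smaller model to which $T$ has been added. This gives
$$E[q(M^z);\ \sigma_z^2\ge1/K,\ v_z\le K]\le E\sum_T\kappa^{|T|}q(M+w_T)\,1\{\sigma_z^2\in[1/K,K],\ w_T\le K\}.$$
On this range, A3 gives $\varphi(\sigma^2)\le C_K\varphi(\sigma^2+w)$. Changing variables in $\sigma_z^2$ bounds the right side by $C_K(1+\kappa)^pEq(M)=o(1)$. Let $K\to\infty$.

(b) Choose $w_0\in(0,1/(2K)]$ so small that $-\frac\alpha2\log(1-Kw_0)<1$. Suppose that $w\le w_0$, and that $M+w$ satisfies $B_1$ with noise variance in $[1/K,K]$. Add to $M$ a second parent of $z$ contributing $w$. Including this parent in any set lowers $g_z$. The new model therefore satisfies $B_2$, and its pruned model is $M+w$.

By A3, $\varphi(u-w)\ge c_K\varphi(u)$ for $u\in[1/K,K]$, with $c_K>0$. The same change of variables gives
$$E[q(M^z);B_2]\ge c_K\,E\Big[q(M)\,1\{B_1,\ \sigma_z^2\in[1/K,K]\}\ \kappa\sum_{x<z,\ x\notin pa(z)}P(w_{\{x\}}\le w_0\mid M)\Big].$$
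With probability $1-o(1)$, a positive fraction of the first $p/K$ nodes have no parents and have noise variance below any prescribed positive constant. So for $z>p/K$, the factor $\kappa\sum_x(\cdots)$ is bounded below by a positive constant, with probability $1-o(1)$. Let $K\to\infty$. ■

**Proof of Theorem 8** In both cases the procedure makes $O(p)$ reports in expectation. By Theorem 5, only $o(p)$ of them are invisible edges. We may also ignore wrong reports and edges with an irregular child. Two kinds of report remain to be excluded.

*Undirected marks (case 1).* If a visible edge $x\to z$ is correctly reported as $x-z$, then $B_1$ holds by Lemma 13. Let $\mathcal E$ say that $z$ has exactly one parent $x$ and that $x-z$ is reported. If $z$ is regular, $B_2$ holds and $(M^z,z,X)\in\mathcal E$, then an edge of a v-structure at $z$ has been reported as undirected. This has probability $o(1)$. By Lemma 15(b), there are $o(p)$ correct undirected reports.

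*Directed reports that are not arrows of $\mathrm{CPDAG}(H)$.* A *chain* is a visible path $y_0\to\dots\to y_h$, with $h\ge1$, whose nodes have no other visible parents. A chain is determined by its last node. Call it *reported* if $y_{h-1}\to y_h$ is reported. By Lemma 13, every remaining report ends a chain. By Lemma 12(b), it suffices to treat chains with $h\le\ell$ for each fixed $\ell$.

The *defect* of a chain is the number of its nodes that have an invisible parent. We show by induction on $i\le\ell+1$ that the expected number of reported chains of defect $i$ is $o(p)$.

For the inductive step, let $\mathcal E$ say that $z$ lies on a reported chain of defect $i$. It has probability $o(1)$ by hypothesis. If $z$ has an invisible parent and lies on a reported chain of defect $i+1$, then $(M^z,z,X)\in\mathcal E$, because pruning preserves $H$. By Lemma 15(a), there are $o(p)$ such nodes in expectation. Every reported chain of defect $i+1$ ends within distance $\ell$ of one of them, so Lemma 12(a) completes the step.

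It remains to treat defect zero. In case 1, the last edge of such a chain is undirected in $\mathrm{CPDAG}(G)$, so the report is a mistake.

In case 2, describe a model by an order on the column labels, a compatible DAG and its parameters. Consider chains of defect zero in which at least $p/K$ nodes precede $y_0$, and whose noise variances and absolute coefficients lie in $[1/K,K]$. By Lemma 12(a), the expected number of other chains is an arbitrarily small multiple of $p$ for large $K$.

Reverse the chain, and choose its new parameters so that the joint law of $X_{y_0},\dots,X_{y_h}$ is preserved. The chain has no outside parents, so the law of the data is unchanged. The parameter map is a diffeomorphism, and $\psi$ and $\varphi$ are continuous and positive. The map therefore changes prior probabilities by a bounded factor on this compact set.

Every order obtained by moving $y_h,\dots,y_1$, in that sequence, to positions before $y_0$ is compatible with the reversed DAG. Each old order gives at least $(p/K)^h/h!$ new orders, and each new order arises from at most $p^h$ old ones. The number of edges is unchanged.

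Hence the expected number of these reported chains is at most a constant times the expected number of reversed paths $y_h\to\dots\to y_0$ whose first edge is reported in the wrong direction. Such a path is determined by $h$ and its last node, which lies within distance $\ell$ of a mistake. By Lemma 12(a), their expected number is $o(p)$. ■

## Appendix C. Proof of Correctness

### C.1 Correctness of the Ranking

Given $y$ and $S$, let $S^\circ$ consist of the members of $S$ that can be reached from $y$ by steps between relatives within $S\cup\{y\}$.

**Lemma 16** *Fix $k$ and $b>-1$, and a model with at most $\Delta$ relatives per node. For each $y$, the expected number of sets $S$ with*
$$|S|\le k,\qquad S\ne S^\circ,\qquad \hat g_y(S)-\hat g_y(S^\circ)\ge b$$
*is at most $p^{-b+o(1)}$, uniformly in $y$ and the model.*

**Proof** Put $A=S\setminus S^\circ$. Since $X_A$ is independent of $(X_y,X_{S^\circ})$, the ratio $B=\mathrm{RSS}_y(S)/\mathrm{RSS}_y(S^\circ)$ has the Beta$\big((n-|S|)/2,\,|A|/2\big)$ law. The beta integral gives $EB^{-(n-k-1)/2}\le C_kn^{k/2}$.

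The event in question is $-\frac n2\log B\ge(b+|A|)\log p$. By Markov's inequality, it has probability at most $p^{-b-|A|+o(1)}$. There are $p^{o(1)}$ choices of $S^\circ\subseteq N_k(y)$, and at most $p^{|A|}$ choices of $A$ of each size. ■

**Proof of Theorem 9** By Lemma 12(b), models violating the bound $\Delta$ contribute $O(p^{-3})$ to the FPR. In the other models, at most $p^{1+o(1)}$ pairs have $x\in N_k(y)$.

Suppose that $x\notin N_k(y)$ and $\hat J_k(x\to y)\ge a$, with maximizing set $S$. Then $x\notin S^\circ$, so $\hat g_y(S)-\hat g_y(S^\circ)\ge a-1$. By Lemma 16, the expected number of such pairs is at most $p^{2-a+o(1)}$. This proves the bound on the FPR.

If $y$ is regular with at most $k$ parents, then $\hat g_y(S)-g_y(S)\to0$ in probability for all $S\subseteq pa(y)$. In (2), use the set that maximizes $g_y$ among those containing $x$. This gives $\hat J_k(x\to y)\ge J-o_P(1)$.

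Finally, if $d$ is Poisson$(cu)$, then $E[d;d>k]=cu\,P(d\ge k)\le cu\,c^k/k!$. So the limiting fraction of edges whose child has more than $k$ parents is at most $c^k/k!$. ■

### C.2 Correctness of Skeleton Recovery

The next lemma will show that a listed pair is typically joined by visible edges. This ensures that a separating node, when one is needed, is also listed.

**Lemma 17** *Consider a model whose skeleton is a tree. Let $B$ be a connected component of its visible subgraph, and let $A$ be any set of nodes outside $B$. Then $\alpha I(X_B;X_A)\le|A|$.*

**Proof** Call the components *blocks*. An *external parent* of a block is an invisible parent of one of its nodes. Since the skeleton is a tree, the external parents of $B$ lie in different branches of the tree with $B$ removed. They are therefore independent, and each has exactly one child in $B$.

First let $A$ consist of external parents of $B$. The vector $X_B$ is an invertible linear function of the residuals
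$$Y_y=X_y-\sum_{x\in S_y^*}\beta_{xy}X_x,\qquad y\in B.$$
Put $A_y=A\cap pa(y)$. The pairs $(Y_y,X_{A_y})$ are independent across $y$. Since $S_y^*$ maximizes $g_y$,
$$\alpha I(X_B;X_A)=\alpha\sum_{y\in B}\big[f_y(S_y^*\cup A_y)-f_y(S_y^*)\big]\le|A|.\tag{4}$$

For general $A$, contract each block to a node. The result is a DAG whose skeleton is a tree. List $B$ and the blocks meeting $A$ in topological order as $B_1,\dots,B_r$, so that $r-1\le|A|$. Let $U_i$ be the set of ancestors of $B_1,\dots,B_i$ in the contracted DAG. Let $c_i$ be its number of connected components, with $c_0=0$. Note that $B_i\notin U_{i-1}$.

Let $A_i$ be the set of external parents of $B_i$ whose block has an ancestor in $U_{i-1}$. The other external parents of $B_i$ and the noise terms of $B_i$ are jointly independent of $(X_{A_i},X_{B_1},\dots,X_{B_{i-1}})$. By data processing and (4),
$$\alpha I(X_{B_i};X_{B_1},\dots,X_{B_{i-1}})\le\alpha I(X_{B_i};X_{A_i})\le|A_i|.$$

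The ancestors of $B_i$ form a connected set. This set meets at least $|A_i|$ distinct components of $U_{i-1}$, because the members of $A_i$ lie in different branches. So $c_i\le c_{i-1}+1-|A_i|$, and $\sum_i|A_i|\le r-c_r\le r-1$.

The sum $\sum_iI(X_{B_i};X_{B_1},\dots,X_{B_{i-1}})$ equals the sum of the entropies of the blocks minus their joint entropy, so it does not depend on their order. Placing $B$ last shows that it is at least $I(X_B;X_A)$. Hence $\alpha I(X_B;X_A)\le r-1\le|A|$. ■

**Lemma 18** *For every $\epsilon>0$ there are $k$ and $\delta$ such that a uniform node $x$ has the following property with probability at least $1-\epsilon-o(1)$. After Step 3, its neighbors are exactly its neighbors in $H$, and the marked colliders at $x$ are exactly those of $H$.*

**Proof** By Lemma 12(d), choose $k$ and $\delta$ so that, with probability at least $1-\epsilon-o(1)$, every visible edge at $x$ has $J>1+2\delta$ and a child with at most $k$ parents.

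Call a node *tainted* if it belongs to $S\cup\{y\}$ for some $(y,S)$ counted in Lemma 16 with $b=\delta/2$. Let $U$ be the set of ancestors of $N_{2k}(x)$. The following hold with probability $1-o(1)$.

1. The set $U$ induces a tree, by Lemma 12(c).
2. No node of $U$ is tainted. Indeed, the expected number of tainted nodes is at most $p^{1-\delta/2+o(1)}$, and each lies in $U$ for at most $\Delta^{2k+1}$ choices of $x$.
3. For $y\in U$ and $S\subseteq U\setminus\{y\}$ with $|S|\le k$, the value $\hat g_y(S)$ is within $\delta/4$ of $\alpha I(X_y;X_S)-|S|$.
4. A sample partial correlation of order at most one within $U$ is small exactly when the corresponding d-separation holds.

To justify the last two statements, note that the shape of $U$ lies in a finite set with probability arbitrarily close to one. Given the shape, the parameters have a fixed absolutely continuous law. Almost all parameters of a linear Gaussian model are faithful (Spirtes et al., 2001, Theorem 3.2). For each such parameter value, the sample covariances have error $O_P(n^{-1/2})$. Both statements follow by dominated convergence.

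By statement 3, every visible edge at $x$ is listed.

Next suppose that $\hat J_k(x'\to y')\ge1+\delta$, with maximizing set $S$. If $x'\notin S^\circ$, both $x'$ and $y'$ are tainted. Hence $L(u)\subseteq N_k(u)$ for every $u\in U$. In particular, all tests applied to listed pairs containing $x$ take place within $U$.

Suppose now that one of $x'$ and $y'$ is $x$. Then $x'\in S^\circ$ and $S^\circ\cup\{y'\}\subseteq U$. Since $y'$ is not tainted, $\hat g_{y'}(S)-\hat g_{y'}(S^\circ)<\delta/2$. So
$$\hat g_{y'}(S^\circ)-\hat g_{y'}(S')>\delta/2\quad\text{for all }S'\subseteq S^\circ\setminus\{x'\}.$$
Let $B$ be the visible component of $y'$ in the model on $U$. If $x'\notin B$, take $S'=S^\circ\cap B$ and $A=S^\circ\setminus B$. Statement 3 gives
$$|A|<\alpha I(X_{y'};X_A\mid X_{S'})\le\alpha I(X_B;X_A),$$
which contradicts Lemma 17. Thus every $y\in L(x)$ is joined to $x$ by a visible path in $U$.

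If this path is a single edge, statement 4 shows that the pair survives Step 2. If the path contains a collider, then $x$ and $y$ are independent and the pair is deleted. Otherwise the neighbor of $x$ on the path d-separates them. That neighbor belongs to $L(x)$, so again the pair is deleted.

Finally, two neighbors of $x$ in a tree are d-separated by the empty set exactly when both are parents of $x$. So the marks are correct. ■

### C.3 Correctness of Orientation

**Proof of Theorem 10** Call $x$ *good* if its ball of radius $\ell+1$ in $G$ induces a tree, and every node in that ball has degree at most $m$ and the property in Lemma 18.

The output edges at a good node are those of $H$. Along a path used in Step 5, the first edge points forward, and the absence of colliders forces each later edge to point forward. So at a good node, Step 5 outputs exactly the edges $u\to y$ of $H$ for which a node with at least two visible parents lies at most $\ell-1$ visible steps above $y$.

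By Lemma 13, these agree with the arrows of $\mathrm{CPDAG}(H)$ with two exceptions. The first consists of edges with an irregular child, which number $o(p)$ in expectation. The second consists of edges that end a directed path with $\ell$ edges, which number at most $pc^\ell/\ell!$ in expectation. Choose $\ell$ to make this bound at most $\epsilon p/3$.

Apply Lemma 18 with error $\epsilon'$. By Lemma 12(a), the probability that a uniform node is not good is
$$\theta\le C_\ell\big(m^{-2}+\sqrt{\epsilon'}\big)+o(1).$$
Such a node meets at most $m$ output edges and $2m$ output arrows. By Lemma 12(a), all such nodes together meet at most $C\sqrt\theta\,p$ edges of $H$ in expectation. Choose first $m$ and then $\epsilon'$ so that $2m\theta+C\sqrt\theta\le\epsilon/3$ for large $p$. ■

**Proof of Corollary 11** Part 1 follows from Theorems 5 and 9.

For part 2, a procedure with expected Hamming error $O(p)$ has FPR $O(1/p)$. By Theorem 5 it misses all but $o(p)$ invisible edges. Theorem 10 gives the matching upper bound.

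For part 3, Lemma 13 shows that $\mathrm{CPDAG}(H)$ has $(R_\to+o(1))\,cp/2$ arrows in expectation, and that those with a regular child are arrows of $\mathrm{CPDAG}(G)$. Theorem 8 gives the upper bound. Theorem 10, with $\epsilon$ tending to zero sufficiently slowly, attains it.

The upper bounds on accuracy allow the causal order to be used, and the algorithms do not use it. ■
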